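# A Short Proof of the Polynomial Time Learnability of Simple Deterministic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishizaka proved that simple deterministic languages can be learned in polynomial time from membership queries and extended equivalence queries. We give a shorter proof of the full theorem. A nonterminal is interpreted as a map that deletes a prefix of a string, and a production as an equation between such maps. The learner conjectures all productions whose equations hold on the suffixes of the negative counterexamples. A derivation then becomes a chain of equalities, and no parser, derivation tree or diagnosis routine is needed. The proof consists of two short lemmas and a count.

**Keywords.** Query learning, Simple deterministic languages, Extended equivalence queries, Grammatical inference.

## 1. Introduction

We revisit the learning of simple deterministic languages (SDLs) from a teacher who answers membership queries and extended equivalence queries. Ishizaka (1990) showed that this takes time polynomial in the number of nonterminals of a minimal grammar and the length of the longest counterexample. Our purpose is to prove the same statement with less machinery.

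Ishizaka's proof follows Shapiro (1983) and Angluin (1987a). Each candidate nonterminal is a triple of strings, and its model is a set of strings specified by a further search with membership queries. Each counterexample is parsed. If it is negative, a recursive routine descends its derivation tree to find a production that is incorrect for the models.

We interpret a nonterminal by what it leaves unread. A production $A \to aBC$ then says that applying $A$ to $az$ gives the same result as applying $B$ and then $C$ to $z$. This equation can be checked directly, since there is no factorization of $z$ to search for. Our learner only collects strings and checks such equations. It never examines a derivation.

Two ideas of Ishizaka (1990) remain, and we prove what we need of both. One is to recognize the end of a nonterminal by means of a shortest suffix (his Lemma 8). The other is to charge positive counterexamples to target nonterminals and negative ones to discarded productions (his Section 3.4).

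The other ingredients also have precedents. Screening productions against a table of membership answers is standard in distributional learning (Clark, 2010; Yoshinaka, 2015). Tajima et al. (2000, 2004) combine table methods with Ishizaka's nonterminals to obtain simple deterministic hypotheses, but their learner needs a representative sample in advance. Shirakawa and Yokomori (1993) use contexts as nonterminals for a class incomparable with the SDLs, and Kanazawa and Yoshinaka (2023) allow nonterminals defined by more general combinations of membership queries. Reading a nonterminal as a map to the remaining input is familiar from functional parsing (see, for example, Wadler, 1985). For finite automata, Maler and Pnueli (1995) record all suffixes of a counterexample, and Rivest and Schapire (1993) compare values at successive steps of a run. What we add is the observation that, once nonterminals are read as maps, this treatment of counterexamples carries over from automata to SDLs and yields Ishizaka's theorem.

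## 2. Preliminaries

### 2.1. Grammars and languages

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. The prefixes and suffixes of a string include $\epsilon$ and the string itself. A *context* is a pair $(r,t)$ of strings over $\Sigma$. It is a *context of* $w$ if $w = rst$ for some $s \ne \epsilon$. Thus $w$ has at most $|w|^2$ contexts.

A context-free grammar $G = (N,\Sigma,P,S)$ is in *2-standard form* if all its productions have the form $A \to a\alpha$ with $a \in \Sigma$, $\alpha \in N^*$ and $|\alpha| \le 2$. All derivations below are left-most. For $\beta \in N^*$, we write $L(\beta)$ for the set of terminal strings derivable from $\beta$, and $L(G) = L(S)$. Note that $\epsilon \in L(\beta)$ only if $\beta = \epsilon$.

### 2.2. SDGs and their maps

A *simple deterministic grammar* (SDG) has only productions $A \to a\alpha$ with $a \in \Sigma$ and $\alpha \in N^*$, and at most one for each pair $(A,a)$. An SDL is the language of an SDG. Every SDL has an SDG in 2-standard form (Korenjak & Hopcroft, 1966; see also Harrison, 1978), and one with the fewest nonterminals among these is called *minimal*. This normal form, which is needed to state the theorem, is the only result we quote.

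An SDG can be run as a deterministic machine whose stack is a string of nonterminals, with the top at the left. If the stack is $A\gamma$, the next input letter is $a$, and $A \to a\alpha$ is a production, then the machine reads $a$ and changes the stack to $\alpha\gamma$. When there is no such move, it stops. The moves are just the steps of a left-most derivation. Hence $x \in L(\beta)$ if and only if reading $x$ takes the stack from $\beta$ to $\epsilon$.

Start the machine with stack $\beta$ on input $z$. If the stack becomes empty, let $z\cdot\beta$ be the unread part of $z$. Otherwise let $z\cdot\beta = \bot$, a special failure value, and put $\bot\cdot\beta = \bot$. A stack $\beta\gamma$ is emptied by using up first $\beta$ and then $\gamma$, so

$$z\cdot\epsilon = z, \qquad z\cdot(\beta\gamma) = (z\cdot\beta)\cdot\gamma. \tag{1}$$

By considering the first move, we see that every production $A \to a\alpha$ satisfies

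$$(az)\cdot A = z\cdot\alpha \quad \text{for all } z \in \Sigma^*. \tag{2}$$

### 2.3. Types of queries

Let $L$ be the target language. A *membership query* asks whether a given nonempty string lies in $L$. An *extended equivalence query* submits any grammar $G$ in 2-standard form, which need not be an SDG. The teacher either confirms that $L(G) = L$ or returns an arbitrary string on which the two languages disagree. This *counterexample* is *positive* if it lies in $L$ and *negative* otherwise. It is nonempty, since neither language contains $\epsilon$.

## 3. The learning algorithm

Let $G_0 = (N_0,\Sigma,P_0,S)$ be a minimal SDG for $L$, and let $n = |N_0|$. The learner is given only $\Sigma$ and the teacher. We prove Theorem 6 of Ishizaka (1990), which may be stated as follows.

**THEOREM 1.** There is an algorithm that, for every SDL $L$, uses membership queries and extended equivalence queries to find a grammar $G$ in 2-standard form with $L(G) = L$. At every moment of its run, the time spent so far is bounded by a polynomial in $n$ and the length of the longest counterexample received so far.

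As in the original statement, $\Sigma$ is regarded as fixed. Our bound is also polynomial in $|\Sigma|$.

### 3.1. The algorithm

The learner's nonterminals are contexts, and they too act on strings. Define $z\cdot(r,t)$ to be the result of deleting from $z$ its shortest nonempty prefix $x$ such that $rxt \in L$. If there is no such prefix, or if $z = \bot$, the value is $\bot$. This map depends only on $r$, $t$ and $L$, and its value at a string $z$ is found with at most $|z|$ membership queries. A sequence of contexts acts by composition, as in (1).

The start symbol is $I = (\epsilon,\epsilon)$. It deletes the shortest prefix that lies in $L$, so it acts exactly as $S$ does.

Let $N$ be a finite set of contexts containing $I$, and let $Z$ be a finite set of strings. The grammar $G(N,Z)$ has nonterminals $N$, start symbol $I$, and all productions $X \to a\alpha$ in 2-standard form over $N$ such that

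$$(az)\cdot X = z\cdot\alpha \quad \text{for all } z \in Z. \tag{3}$$

Here $\bot$ is compared like any other value.

**The Learning Algorithm**

```
N := {I};  Z := ∅.
while the extended equivalence query G(N,Z) returns a counterexample w do
    if w ∈ L then add all contexts of w to N
             else add all suffixes of w to Z.
Output G(N,Z).
```

### 3.2. Excluding a negative counterexample

**LEMMA 2.** If $G(N,Z)$ generates $w$ and $Z$ contains all suffixes of $w$, then $w \in L$.

*Proof.* Each sentential form in a derivation of $w$ is $u\gamma$, where $\gamma \in N^*$ and $w = uv$ for some $v$. Give it the value $v\cdot\gamma$. A step $uX\delta \Rightarrow ua\alpha\delta$, where $w = uaz$, preserves this value, because by (3)

$$(az)\cdot(X\delta) = ((az)\cdot X)\cdot\delta = (z\cdot\alpha)\cdot\delta = z\cdot(\alpha\delta).$$

The first value is $w\cdot I$ and the last is $\epsilon\cdot\epsilon = \epsilon$. So the prefix that $I$ deletes from $w$ is $w$ itself, and $w \in L$. ∎

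### 3.3. Generating nonterminals

Say that a context $X$ *names* $A \in N_0$ if $z\cdot X = z\cdot A$ for all $z$. We have seen that $I$ names $S$.

**LEMMA 3.** If $A$ occurs in a derivation of $w \in L$ in $G_0$, then some context of $w$ names $A$.

*Proof.* Write the derivation as $S \Rightarrow^* rA\gamma \Rightarrow^* rsv = w$, with $s \in L(A)$ and $v \in L(\gamma)$. Let $t$ be the shortest suffix of $v$ in $L(\gamma)$. Then $(r,t)$ is a context of $w$. For $\beta \in N_0^*$ we have

$$t \in L(\beta\gamma) \iff \beta = \epsilon,$$

since for $\beta \ne \epsilon$ every string of $L(\beta\gamma)$ has a proper suffix in $L(\gamma)$.

Now run the machine of $G_0$ from $S$ on $rz$, where $z$ is any string. After $r$ the stack is $A\gamma$. The machine then copies the run from $A$ on $z$, with $\gamma$ underneath, for as long as that run lasts. If that run reads a prefix $x$ and reaches the stack $\beta$, then

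$$rxt \in L \iff t \in L(\beta\gamma) \iff \beta = \epsilon.$$

If it stops with a nonempty stack before finishing $x$, then the run on $rxt$ stops there too, and $rxt \notin L$. Hence the shortest prefix $x$ of $z$ with $rxt \in L$ is the one on which the run from $A$ empties its stack, and there is none if that stack never empties. Such an $x$ is nonempty, so $z\cdot(r,t) = z\cdot A$. ∎

For example, take the productions $S \to aAA$, $A \to aA$ and $A \to b$. For the first $A$ in the derivation of $abb$, the proof gives the context $(a,b)$. The set $\{x \mid axb \in L\} = a^*ba^*$ is larger than $L(A) = a^*b$. As maps, however, $(a,b)$ and $A$ coincide: both delete everything up to and including the first $b$.

### 3.4. Correctness and complexity

*Proof of Theorem 1.* Fix a moment of the run. Let $\ell$ be the length of the longest counterexample so far, with $\ell = 1$ if there has been none.

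We first count positive counterexamples. Replace each nonterminal of $G_0$ that has a name in $N$ by one such name, using $I$ for $S$. By (1) and (2), any production of $G_0$ whose nonterminals all have names becomes a production of $G(N,Z)$, whatever $Z$ is. The derivation in $G_0$ of a positive counterexample must therefore contain a nonterminal with no name in $N$. By Lemma 3, the update gives it one. Since $N$ only grows and $S$ is named from the start, there are at most $n-1$ positive counterexamples.

Consequently $|N| \le K$, where $K = n\ell^2$. There are thus at most $m = 3|\Sigma|K^3$ productions in 2-standard form over $N$.

A negative counterexample is generated by the hypothesis before the update and, by Lemma 2, is not generated after it. So the update makes some production of the hypothesis violate (3). That production never returns, since $Z$ only grows. Hence there have been at most $m$ negative counterexamples, and $|Z| \le m(\ell+1)$.

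The algorithm has therefore begun to construct at most $n+m$ grammars. Each construction checks at most $m|Z|$ equations, and each check applies at most three contexts to strings of length at most $\ell+1$. The time spent so far is thus polynomial in $n$, $\ell$ and $|\Sigma|$.

Finally, $N$ changes at most $n-1$ times in the whole run. After its last change, each counterexample permanently removes one of finitely many productions. So the algorithm halts, and it does so only when the teacher confirms that $L(G(N,Z)) = L$. ∎

## 4. Conclusion

We have proved Ishizaka's theorem by treating productions as equations between maps. Lemma 2 takes the place of the parser, the formalism of replacements and incorrect productions, and the diagnosis routine with its correctness and time analyses. The search for a shortest suffix has left the algorithm and survives only as a choice in the proof of Lemma 3. The separate propositions on unambiguity, derivatives and prefix-freeness give way to the determinism of the machine.

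The equations also give a better count of counterexamples. Fix a moment of the run and the set $N$ at that moment. The two sides of (3) range over at most $|\Sigma|K + K^2 + K + 1$ functions of $z$. Group these functions according to their values on $Z$. As $Z$ grows the groups never merge, and each negative counterexample so far has split one of them. For fixed $\Sigma$ there are therefore $O(n^2\ell^4)$ counterexamples, compared with the bound $O(n^3\ell^6)$ in Ishizaka (1990).

We claim no improvement in running time or in the number of membership queries, since our learner tests all productions where Ishizaka's follows one derivation tree. As in the original theorem, the hypotheses need not be SDGs. The question raised there of learning with simple deterministic hypotheses alone is not addressed by our argument.

## References

Angluin, D. (1987a). *Learning k-bounded context-free grammars* (Technical Report YALEU/DCS/RR-557). New Haven, CT: Yale University, Department of Computer Science.

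Clark, A. (2010). Distributional learning of some context-free languages with a minimally adequate teacher. *Proceedings of the Tenth International Colloquium on Grammatical Inference; Lecture Notes in Computer Science 6339* (pp. 24–37). Springer.

Harrison, M.A. (1978). *Introduction to formal language theory*. Reading, MA: Addison-Wesley.

Ishizaka, H. (1990). Polynomial time learnability of simple deterministic languages. *Machine Learning*, *5*, 151–164.

Kanazawa, M. & Yoshinaka, R. (2023). Extending distributional learning from positive data and membership queries. *Proceedings of the Sixteenth International Conference on Grammatical Inference; PMLR 217* (pp. 8–22).

Korenjak, A.J. & Hopcroft, J.E. (1966). Simple deterministic languages. *Proceedings of the Seventh Annual Symposium on Switching and Automata Theory* (pp. 36–46). IEEE.

Maler, O. & Pnueli, A. (1995). On the learnability of infinitary regular sets. *Information and Computation*, *118*, 316–326.

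Rivest, R.L. & Schapire, R.E. (1993). Inference of finite automata using homing sequences. *Information and Computation*, *103*, 299–347.

Shapiro, E.Y. (1983). *Algorithmic program debugging*. Cambridge, MA: MIT Press.

Shirakawa, H. & Yokomori, T. (1993). Polynomial-time MAT learning of c-deterministic context-free grammars. *Transactions of the Information Processing Society of Japan*, *34*, 380–390.

Tajima, Y., Tomita, E. & Wakatsuki, M. (2000). Polynomial time learnability of simple deterministic languages from MAT and a representative sample. *IEICE Transactions on Information and Systems*, *E83-D*, 757–765.

Tajima, Y., Tomita, E., Wakatsuki, M. & Terada, M. (2004). Polynomial time learning of simple deterministic languages via queries and a representative sample. *Theoretical Computer Science*, *329*, 203–221.

Wadler, P. (1985). How to replace failure by a list of successes. *Functional Programming Languages and Computer Architecture; Lecture Notes in Computer Science 201* (pp. 113–128). Springer.

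Yoshinaka, R. (2015). General perspective on distributionally learnable classes. *Proceedings of the Fourteenth Meeting on the Mathematics of Language* (pp. 87–98). Association for Computational Linguistics.
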